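# The price of ill-conditioning in the sparse decomposition of low rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse decomposition of a low rank matrix $Y=AX\in\mathbb R^{p\times n}$ usually begins with whitening. This step replaces the rank $r$ factor $A$ by $\bar A(I+\Delta)$, where $\bar A$ is the orthonormal polar factor of $A$. We determine how large $\Delta$ can be, in operator norm, when the condition number of $A$ is arbitrary. Suppose that $X$ has i.i.d. Bernoulli–Gaussian entries, with at least polylogarithmically many nonzeros per column, and that $n\gg r$. Then the worst $A$ gives $\|\Delta\|=(\sqrt e+o(1))\sqrt{r/n}$, while an orthonormal $A$ gives $(1+o(1))\sqrt{r/n}$. Independence of the entries is essential. For isotropic sub-Gaussian columns, $n\gg r\log r$ suffices for $\|\Delta\|\to0$. A sparse model with two clusters needs this many columns, although its covariance is learned from $n\gg r$. If $A$ may depend on $X$, the threshold is $r\log^2r$.

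## I. Introduction

Factorization methods in dictionary learning, independent component analysis and factor analysis are often designed for an orthonormal mixing matrix. A general mixing matrix is reduced to that case by whitening the data. Jin, Bing and Zhang [1] take this route for the model
$$Y=AX,$$
where $A\in\mathbb R^{p\times r}$ has full column rank and $X\in\mathbb R^{r\times n}$ is sparse. They maximize $\|\bar Y^Tq\|_4$ over unit vectors $q$, where
$$\bar Y=[(YY^T)^+]^{1/2}Y=\bar A(I+\Delta)\bar X. \tag{I.1}$$
Here $\bar A$ is the polar factor of $A$, and $\bar X$ is a rescaling of $X$. Unusually, their stated guarantees for estimating $\bar A$ do not involve the condition number of $A$. This suggests a question: *what does ill-conditioning actually cost?*

To see the difficulty, let $S=\bar X\bar X^T$. If $A$ is orthonormal, then $\Delta=S^{-1/2}-I$, and the problem is covariance estimation. In general $I+\Delta=RS^{-1/2}$, where the orthogonal matrix $R$ depends on both $A$ and $X$. This matrix rotates the whole optimization landscape, and it can be far from $I$ even when $\|S-I\|\to0$. The preconditioning argument in [1] overlooks it (Appendix A).

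Our first result, Theorem III.4, shows that for independent sparse entries the cost is exactly a factor $\sqrt e$. To leading order, every $A$ satisfies
$$\|\Delta\|\le\sqrt{er/n},\qquad \|R-I\|\le\sqrt{r/n},$$
and both constants are attained.

Our second result, Theorem III.5, shows that this fails for general sub-Gaussian columns and finds the sample size that they need. Together with Proposition III.6, these results give three thresholds, stated here for a fixed density of nonzeros and $r\to\infty$.

| Law of $X$ | Choice of $A$ | Worst-case $\Delta$ vanishes if and only if |
|---|---|---|
| independent Bernoulli–Gaussian entries | deterministic | $n\gg r$ |
| any i.i.d. isotropic sub-Gaussian columns | deterministic | $n\gg r\log r$ |
| independent Bernoulli–Gaussian entries | may depend on $X$ | $n\gg r\log^2 r$ |

In all three cases, $n\gg r$ already gives $\|S-I\|\to0$. Section IV applies the results to recovery. The proofs are in Appendices B and C.

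*Notations.* We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The lower triangular Cholesky factor is $\operatorname{Chol}(\cdot)$. Throughout, $2\le r\le n$ and
$$\eta=\sqrt{r/n},\qquad \ell=\lceil\log_2r\rceil+1,\qquad \omega(t)=2\sin(\min\{t,\pi/2\}).$$
The notation $a\gg b$ means $a/b\to\infty$. The constants $c,C$ may change between appearances, and they never depend on $A$ or $p$.

### A. Related work

*Dictionary learning and factor analysis.* The sample size in the complete dictionary analysis of [2] grows polynomially with the condition number. The analysis of deflation varimax in [3] assumes that the condition number is bounded.

*Relative perturbation theory.* For suitable population and sample covariance matrices, $\Delta=\hat\Sigma^{-1/2}\Sigma^{1/2}-I$. Bounds free of the condition number are known for eigenvalues [4], and for polar factors in the Frobenius norm [5].

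The closest operator norm result is due to Mathias [6]. To first order it gives $\|\Delta\|\le C\log r\,\|S-I\|$, with a logarithm that comes from triangular truncation [7]. Gao et al. [8, Section 3.1] use it, under a smallness condition involving the condition number, and obtain sample sizes of order $r\log^2r$. To our knowledge, $\sqrt{r/n}\,\log r$ is the best previously established rate with no factor of the condition number. We remove the logarithm, find the constant, and determine how much of the logarithm returns without independence.

*Random matrices.* The constant $\sqrt e$ is the limiting norm of a normalized triangular Gaussian matrix [9], [10], [11]. We show that this matrix is extremal over all $A$. We use the classical density of a Wishart square root [12], Gaussian comparison theorems [13], [14], and the free probability bound of [15]. The extension to sparse entries is a blockwise Lindeberg argument, in the spirit of [16], [17].

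## II. Formulation and Assumptions

### A. Assumptions

The matrix $A$ has rank $r$. It is deterministic except in Section III-D. Our main model for $X$ is that of [1].

**Assumption II.1.** $X_{ij}=B_{ij}G_{ij}$, where all $B_{ij}\sim\mathrm{Ber}(\theta)$ and $G_{ij}\sim N(0,\sigma^2)$ are independent.

We compare it with a model that differs only in the dependence within the support of each column.

**Assumption II.2 (Two clusters).** The rank $r$ is even, $\theta\le1/2$, and the rows are split into two halves. Independently for each column, a fair coin selects a half. The entries in that half follow Assumption II.1 with parameter $2\theta$, and the other entries are zero.

Each entry has the same law in both models. In both, the columns of $X/\sqrt{\theta\sigma^2}$ are i.i.d., isotropic and sub-Gaussian, with a constant depending only on $\theta$.

### B. The preconditioned matrix

Put
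$$H=(A^TA)^{1/2},\qquad \bar A=AH^{-1},\qquad \bar X=X/\sqrt{\theta n\sigma^2},\qquad S=\bar X\bar X^T,$$
and define
$$T=T_H(S)=H^{-1}(HSH)^{1/2}.$$
For $S\succ0$, this is the unique matrix such that
$$TT^T=S,\qquad HT\text{ is symmetric and positive definite.} \tag{II.1}$$
Since $YY^T=\theta n\sigma^2\,\bar AHSH\bar A^T$, we have $\bar Y=\bar AT^{-1}\bar X$. Therefore
$$\Delta=T^{-1}-I,\qquad R=T^{-1}S^{1/2},$$
and $R$ is orthogonal. Also $T=\bar X\bar Y^T\bar A$, so $T$ is the cross-covariance of the true and the whitened signals.

The matrices $I+\Delta$ and $S^{-1/2}$ have the same singular values. Hence
$$\|\Delta\|\ge\|S^{-1/2}-I\|, \tag{II.2}$$
with equality for orthonormal $A$. By the Marchenko–Pastur law, $n\gg r$ is thus necessary in each row of the table.

### C. The limit of extreme conditioning

For an orthogonal matrix $V$, let $H_\varepsilon=V\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{r-1})V^T$. For every $S\succ0$,
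$$V^TT_{H_\varepsilon}(S)V\longrightarrow\operatorname{Chol}(V^TSV)\qquad(\varepsilon\to0). \tag{II.3}$$
Indeed, by (II.1) the left side $K$ is bounded and satisfies $KK^T=V^TSV$, $K_{ii}>0$ and $K_{ij}=\varepsilon^{j-i}K_{ji}$. Every limit point is therefore the Cholesky factor.

## III. Theoretical Guarantees

### A. Theoretical guarantees for Gaussian $X$

We begin with $\theta=1$, where every $n\ge r$ can be treated. Throughout the paper, $\Lambda$ denotes the expectation of $T$ in this Gaussian model.

**Theorem III.1 (Gaussian case).** *Let Assumption II.1 hold with $\theta=1$. For every $A$, the matrix $\Lambda$ is symmetric, $\sqrt{1-r/n}\,I\preceq\Lambda\preceq I$, and*
$$\mathbb E\|T-\Lambda\|\le\Big(\sqrt e+C\frac{\log^{3/4}r}{r^{1/4}}\Big)\eta,\qquad 
\mathbb E\|T-T^T\|\le\Big(2+C\frac{\log^{3/4}r}{r^{1/4}}\Big)\eta .$$
*Each norm differs from its expectation by more than $2t/\sqrt n$ with probability at most $2e^{-t^2/2}$.*

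*For each $(r,n)$ there is a matrix $A_\star$ for which these expectations are at least $(\sqrt e-o(1))\eta$ and $(2-o(1))\eta$. Here $o(1)\to0$ as $r\to\infty$, uniformly in $n\ge r$.*

The proof is in Appendix B-A and rests on two lemmas. By (II.1), $T$ lies in the linear space
$$\mathcal V_H=\{K\in\mathbb R^{r\times r}:HK\text{ is symmetric}\}.$$
Give this space the Frobenius inner product, and let $\Gamma$ be its standard Gaussian element.

**Lemma III.2.** *If $\theta=1$, the law of $\sqrt n\,T$ has a log-concave density with respect to the law of $\Gamma$.*

**Lemma III.3.** *For every $H$,*
$$\mathbb E\|\Gamma\|\le\sqrt{er}+Cr^{1/4}\log^{3/4}r,\qquad \mathbb E\|\Gamma-\Gamma^T\|\le2\sqrt r+Cr^{1/4}\log^{3/4}r.$$

The first lemma lets us compare $T$ with a Gaussian matrix without expanding the square root. For the second, note that in an eigenbasis of $H$ the variances of $\Gamma_{ij}$ and $\Gamma_{ji}$ sum to one when $i\neq j$. We show that the triangular variance profile is asymptotically the worst one with this property.

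### B. Theoretical guarantees for sparse $X$

Define
$$\epsilon_n=\Big(\frac{\log^{19}n}{\theta r}\Big)^{1/6}.$$

**Theorem III.4 (Sparse case).** *Fix $\gamma\in(0,1)$, and let $c,C$ depend only on $\gamma$. Under Assumption II.1, suppose that $r\le\gamma n$ and $\epsilon_n\le c$. For every $A$, with probability at least $1-n^{-10}$, we have $S\succ0$ and*
$$\|T-\Lambda\|\le(\sqrt e+C\epsilon_n)\eta, \tag{III.1}$$
$$\|\Delta\|\le(\sqrt e+C\epsilon_n+C\eta)\eta,\qquad \|R-I\|\le(1+C\epsilon_n+C\eta)\eta . \tag{III.2}$$
*If $\epsilon_n+\eta\to0$, then the following limits hold in probability:*

- *for $A=A_\star$, $\ \|\Delta\|/\eta\to\sqrt e$ and $\|R-I\|/\eta\to1$;*
- *for orthonormal $A$, $\ \|\Delta\|/\eta\to1$.*

The proof is in Appendix B-B. It also shows that the constant in (III.1) is sharp at every fixed ratio $r/n<1$. The leading terms do not involve $\theta$.

### C. Theoretical guarantees for dependent entries

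**Theorem III.5.**

*(a) Let $\bar X=n^{-1/2}(x_1,\dots,x_n)$, where the $x_j$ are i.i.d., $\mathbb Ex_jx_j^T=I$, and $\mathbb E\exp((u^Tx_j)^2/\nu^2)\le2$ for all unit vectors $u$. If $C_\nu r\log r\le n\le e^{r/2}$, then for every $A$,*
$$\mathbb P\Big(\|\Delta\|\le C_\nu\sqrt{r\log r/n}\Big)\ge1-1/r .$$

*(b) Under Assumption II.2 with $\theta$ fixed, let $r\to\infty$ and $r/n\to0$. Then $\|S-I\|\to0$ in probability, but there are deterministic matrices $A$ with*
$$\|\Delta\|\ge\omega\Big(\frac{r\log r}{101\,n}\Big)-o_P(1).$$

For $r\ll n\le r\log r/160$, part (b) gives $\|R-I\|\to2$. Whitening then almost reverses a direction, even though the covariance estimate is consistent.

The mechanism is as follows. An ill-conditioned $A$ makes whitening act like Gram–Schmidt orthogonalization. Projecting out rows of one cluster shrinks the other rows of that cluster by an amount of order $r/n$, and leaves the second cluster unchanged. The later steps can amplify this imbalance by $\log r$. The proof is in Appendix B-C.

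### D. Theoretical guarantees when $A$ depends on $X$

**Proposition III.6.** *If $\|S-I\|\le1/2$, then*
$$\sup_A\|\Delta\|\le4\ell\,\|S-I\|. \tag{III.3}$$
*Under Assumption II.1 with $\theta$ fixed, $r\to\infty$ and $r/n\to0$,*
$$\sup_A\|\Delta\|\ge\omega\Big(\frac{\eta\log r}{26}\Big)-o_P(1).$$

Inequality (III.3) is a nonasymptotic form of the bound of Mathias. For fixed $\theta$ or $\nu$, it also gives $\|\Delta\|\to0$ at the very large values of $n$ excluded from Theorems III.4 and III.5(a). The proof is in Appendix B-D.

## IV. Consequences for Provable Recovery

Let $\bar Y_0=\bar AS^{-1/2}\bar X$ be the result of preconditioning the well-conditioned data $\bar AX$. Then
$$\bar Y=O\bar Y_0,\qquad O=\bar AR\bar A^T+I_p-\bar A\bar A^T,$$
where $O$ is orthogonal and $\|O-I_p\|=\|R-I\|$. Thus $O$ maps the $\ell_4$ landscape of $\bar Y_0$ onto that of $\bar Y$, including every local solution and saddle point.

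The initialization, gradient steps, power steps and deflation of [1] all commute with orthogonal maps. If the procedure returns $Q_0$ on $\bar Y_0$, it therefore returns $Q=OQ_0$ on $\bar Y$. On the event of Theorem III.4, every signed permutation $\Pi$ satisfies
$$\|Q-\bar A\Pi\|\le\|Q_0-\bar A\Pi\|+(1+C\epsilon_n+C\eta)\sqrt{r/n}.$$
The same holds column by column. Any guarantee for the preconditioned procedure with orthonormal $A$ consequently extends to every $A$, at this additive cost.

## V. Conclusion and Future Work

For independent sparse entries, arbitrary ill-conditioning increases the preconditioning error by a factor $\sqrt e$ in the worst case. Dependence within columns can raise the required sample size by $\log r$, and dependence of $A$ on $X$ by $\log^2r$.

Two questions remain. First, we have not optimized the power of the logarithm in $\epsilon_n$. Some lower bound on $\theta r$ is needed, since $S_{11}$ alone has variance $(3/\theta-1)/n$. Second, Theorem III.5 determines the threshold for sub-Gaussian columns, but not the exact rate above it.

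## Appendix A. Technical comparison with [1]

Proposition III.5 of [1] states that $\|\Delta\|\le C\theta^{-1}\sqrt{r/n}$. Its proof treats (II.2) as an equality, although $I+\Delta$ need not be symmetric.

Equality already fails for $S=\left(\begin{smallmatrix}1&s\\ s&1\end{smallmatrix}\right)$ in the limit (II.3) with $V=I$. The two sides are then $|s|+O(s^2)$ and $|s|/2+O(s^2)$. Moreover, that proof uses only a sub-Gaussian covariance bound. It would apply equally under Assumption II.2, where Theorem III.5(b) contradicts its conclusion.

Under Assumption II.1 with $\theta r\ge C\log^{19}n$, Theorem III.4 establishes the stated bound without the factor $\theta^{-1}$. Our failure probability is $n^{-10}$, rather than the $2e^{-cr}$ stated in [1]. Outside this range, (III.3) gives the stated bound with an additional factor $\log r$.

## Appendix B. Main proofs

The known results (F1)–(F5) and the auxiliary lemmas are stated in Appendix C.

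### A. Proof of Theorem III.1

For orthogonal $V$ we have $T_{VHV^T}(VSV^T)=VT_H(S)V^T$. By Gaussian invariance, we may assume $H=\operatorname{diag}(h_1,\dots,h_r)$.

**Proof of Lemma III.2.** The Wishart matrix $W=nHSH$ has density proportional to
$$(\det W)^{(n-r-1)/2}\exp\big(-\tfrac12\operatorname{tr}H^{-2}W\big).$$
Let $P=W^{1/2}=\sqrt n\,HT$ have eigenvalues $\lambda_i$. The derivative of $P\mapsto P^2$ on symmetric matrices is $F\mapsto PF+FP$. Its determinant is $\prod_{i\le j}(\lambda_i+\lambda_j)$. Hence $P$ has density proportional to
$$\mathbf 1_{P\succ0}\,(\det P)^{n-r}\prod_{i<j}(\lambda_i+\lambda_j)\cdot\exp\big(-\tfrac12\|H^{-1}P\|_F^2\big).$$
The product over $i<j$ is the determinant of $F\mapsto PF+FP$ acting on *skew-symmetric* matrices. This operator is positive definite and depends linearly on $P$. Since $\log\det$ is concave, the factor preceding the exponential is log-concave in $P$. The linear substitution $\sqrt n\,T=H^{-1}P$ completes the proof. ∎

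**Proof of Lemma III.3.** Put $v_{ij}=h_j^2/(h_i^2+h_j^2)$. An orthonormal basis of $\mathcal V_H$ consists of the matrices $e_ie_i^T$ and
$$\sqrt{v_{ij}}\,e_ie_j^T+\sqrt{v_{ji}}\,e_je_i^T,\qquad i<j.$$
Thus $\Gamma_{ii}=g_{ii}$ and $\Gamma_{ij}=\sqrt{v_{ij}}\,g_{ij}$ for $i\ne j$. Here $g$ is symmetric, with independent standard Gaussian entries on and above the diagonal.

Let $\mathcal H(K)=\left(\begin{smallmatrix}0&K\\K^T&0\end{smallmatrix}\right)$, so that $\lambda_{\max}(\mathcal H(K))=\|K\|$. The matrix $M=\mathcal H(\Gamma)$ satisfies $\|\operatorname{Cov}M\|=2$ and $\mathbb EM^2\preceq rI$.

Take $a,b\in[1,e]^r$ from Lemma C.1, and set $Q=\operatorname{diag}(a,b)/\sqrt{er}$. The entries within any row or column of $\Gamma$ are independent, so $Q^{-1}+\mathbb E[MQM]$ is diagonal. Its first $r$ entries are
$$\frac{\sqrt{er}}{a_i}+\frac1{\sqrt{er}}\Big(\sum_jv_{ij}b_j+\frac{b_i}2\Big)\le\sqrt{er}+1 .$$
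The other $r$ entries obey the same bound, so (F2) gives the first claim.

The entries of $\Gamma-\Gamma^T$ are $(\sqrt{v_{ij}}-\sqrt{v_{ji}})g_{ij}$. For $M=\mathcal H(\Gamma-\Gamma^T)$ we therefore have $\|\operatorname{Cov}M\|\le4$ and $\mathbb EM^2\preceq rI$. Apply (F2) with $Q=I/\sqrt r$. ∎

**Proof of the theorem.** Conjugation by a diagonal sign matrix preserves the law of $T$, so $\Lambda$ is diagonal. Its diagonal is positive by (II.1). Also
$$1=\mathbb ES_{ii}=\Lambda_{ii}^2+\mathbb E\|e_i^T(T-\Lambda)\|^2 .$$
By Lemma III.2 and (F1), the last term is at most $\mathbb E\|e_i^T\Gamma\|^2/n\le r/n$. This proves the bounds on $\Lambda$.

The functions $\|K\|$ and $\|K-K^T\|$ are convex and $2$-Lipschitz on $\mathcal V_H$. The expectation and deviation bounds follow from (F1) and the two lemmas.

For sharpness, use (II.3) with $V=I$. By Bartlett's decomposition, $\sqrt n\operatorname{Chol}(S)$ has independent $N(0,1)$ entries below the diagonal and $\chi_{n-i+1}$ entries on it. The centered diagonal has expected norm $O(\sqrt{\log r})$, by Gaussian concentration.

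The strictly triangular part has expected norm at least $(\sqrt e-o(1))\sqrt r$, by (F3) and Fatou's lemma. Its difference from its transpose has expected norm at least $(2-o(1))\sqrt r$, by Wigner's semicircle law. Since $\|T\|=\|S\|^{1/2}$, dominated convergence transfers both bounds to $H_\varepsilon$ for sufficiently small $\varepsilon=\varepsilon(r,n)$. Take $A_\star=\bar AH_\varepsilon$. ∎

### B. Proof of Theorem III.4

Let $L=\log n$ and $N=\lfloor\theta r/L\rfloor$. By choosing $c$ small, we may assume that $N/L^{18}$, and hence $n$, exceeds any given constant.

Assign position $(i,j)$ to class $k\in\{1,\dots,N\}$ if $i+j\equiv k\pmod N$. A class has at most $2n/N$ positions in each row and $2r/N$ in each column. Let $\bar X^{(k)}$ agree with $\bar X$ on classes $1,\dots,k$, and with an independent matrix of $N(0,1/n)$ entries elsewhere. Write $S^{(k)}=\bar X^{(k)}\bar X^{(k)T}$. Thus $S^{(0)}$ is the Gaussian model and $S^{(N)}=S$.

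**Lemma B.1.** *Let $M$ be a measurable map from symmetric $r\times r$ matrices to symmetric matrices of size at most $2r$. Suppose that, on the $a$-neighborhood of a set $\mathcal K$, it is smooth and*
$$\|D^jM\|\le C_0L^{2j-1},\qquad j=1,2,3,$$
*with all norms induced by the operator norm. Suppose also that $\mathbb P(S^{(k)}\notin\mathcal K)\le p_0$ for every $k$. Put $\lambda_k=\lambda_{\max}(M(S^{(k)}))$. Then, for all $k$ and $t$,*
$$\mathbb P(\lambda_k\ge t+C\epsilon_n\eta)\le C\,\mathbb P(\lambda_0\ge t)+Cn(p_0+n^{-40}),$$
$$\mathbb P(\lambda_k\le t-C\epsilon_n\eta)\le C\,\mathbb P(\lambda_0\le t)+Cn(p_0+n^{-40}).$$
*The constants, including $c$, depend only on $a$ and $C_0$.*

**Proof.** *Step 1: one class is a small perturbation.* Fix $k$. Both $\bar X^{(k-1)}$ and $\bar X^{(k)}$ have the form $U+W$, with the same $U$. The matrix $W$ is independent of $U$, is supported on class $k$, and has one of two laws with the same first two moments. Write
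$$(U+W)(U+W)^T=S_\circ+J_1+J_2,$$
where
$$S_\circ=UU^T+\mathbb E[WW^T],\qquad J_1=UW^T+WU^T,\qquad J_2=WW^T-\mathbb E[WW^T].$$

Every random entry is $\xi/\sqrt n$, where $\xi$ is symmetric, $\mathbb E\xi^2=1$ and $\mathbb E\xi^{2m}\le m!\,2^m\theta^{1-m}$. If $\theta s\ge L$, Bernstein's inequality shows that a sum of at most $s$ such variables $\xi^2$ exceeds $Cs$ with probability at most $n^{-300}$. Outside an event of that probability for each $j$, the columns therefore satisfy
$$\|u_j\|^2\le C\eta^2,\qquad \|w_j\|^2\le C\eta^2/N .$$
When applying (F4), we replace columns violating these bounds by zero. This preserves their symmetry and changes $\mathbb E[WW^T]$ by at most $n^{-100}$. We use $\mathbb E[UU^T]\preceq I$, $\mathbb E[WW^T]\preceq2I/N$ and $\mathbb E\|w_j\|^2\le2\eta^2/N$.

- The centered sum of the $u_ju_j^T$ has terms and variance at most $C$. Hence $\|U\|^2\le CL$ and $\max_j\|u_j\|^2\le C\eta^2$, with probability at least $1-n^{-100}$.
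- Given such a $U$, the sum $\sum_ju_jw_j^T$ has terms at most $C\eta^2/\sqrt N$ and both variances at most $CL\eta^2/N$.
- The centered sum of the $w_jw_j^T$ has terms at most $C\eta^2/N$ and variance at most $C\eta^2/N^2$.

Put $\delta=L/\sqrt N$. Given such a $U$, the event
$$\mathcal G=\{\|J_1\|\le C\eta\delta,\ \|J_2\|\le C\eta\delta^2\}$$
has probability at least $1-n^{-100}$. On this event, $\|J_1\|+\|J_2\|\le a/4$. Call $U$ *good* if, in addition, $S_\circ$ is within $a/2$ of $\mathcal K$. Then $U$ is good with probability at least $1-p_0-2n^{-100}$.

*Step 2: smoothing.* Set
$$b=N^{1/6}/L^2\ge L,\qquad \beta=b/\eta,\qquad \rho=bL\delta=N^{-1/3},$$
and define
$$\Psi(S)=\frac{\operatorname{tr}e^{\beta M(S)}}{\operatorname{tr}e^{\beta M(S)}+e^{\beta t}}.$$
Let $U$ be good, and work on $\mathcal G$. Along $S(s)=S_\circ+sJ_1+s^2J_2$, $0\le s\le1$, the chain rule gives
$$\beta\Big\|\frac{d^j}{ds^j}M(S(s))\Big\|\le CbL^{2j-1}\delta^j\le C\rho^j,\qquad j=1,2,3.$$
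For symmetric matrices, Duhamel's formula and Hölder's inequality give
$$|D^j\operatorname{tr}e^B[F_1,\dots,F_j]|\le\operatorname{tr}e^B\prod_i\|F_i\|.$$
The $j$th derivative of $\log\operatorname{tr}e^{\beta M(S(s))}$ is therefore at most $C\rho^j$ in absolute value. The logistic function $\psi$ satisfies $|\psi^{(j)}|\le C\psi(1-\psi)$ for $j=1,2,3$. Hence, for $\Upsilon=\Psi$ or $\Upsilon=1-\Psi$,
$$\Big|\frac{d^j}{ds^j}\Upsilon(S(s))\Big|\le C\rho^j\,\Upsilon(S(s)). \tag{B.1}$$
In particular, $\Upsilon$ changes by at most a constant factor along the path.

*Step 3: replacement.* By (B.1) and Taylor's theorem, on $\mathcal G$ the value $\Upsilon(S(1))$ is within $C\Upsilon(S_\circ)/N$ of
$$\mathcal P=\Upsilon(S_\circ)+D\Upsilon(S_\circ)[J_1+J_2]+\tfrac12D^2\Upsilon(S_\circ)[J_1,J_1].$$
This is a quadratic polynomial in $W$. Its expectation given $U$ is the same under both laws.

To discard $\mathcal G^c$, note that $\beta\le\sqrt n$ and $\mathbb E\|W\|_F^4\le3n^3$. Thus $|\mathcal P|\le Cn^3(1+\|W\|_F^2)$ and $\mathbb E[\mathcal P^2\mid U]\le Cn^9$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cn^{-40}$.

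Step 2 also gives $\Upsilon(S_\circ)\le C\,\mathbb E[\Upsilon(S^{(k-1)})\mid U]$ for good $U$. For other $U$ we use $0\le\Upsilon\le1$. Altogether,
$$\mathbb E\Upsilon(S^{(k)})\le(1+C/N)\,\mathbb E\Upsilon(S^{(k-1)})+p_0+Cn^{-40}.$$
Iterating at most $N\le n$ times yields
$$\mathbb E\Upsilon(S^{(k)})\le C\,\mathbb E\Upsilon(S^{(0)})+Cn(p_0+n^{-40}). \tag{B.2}$$

*Step 4: tails.* Let $w=41L/\beta\le C\epsilon_n\eta$ and $\lambda=\lambda_{\max}(M(S))$. We have:

- $\Psi\ge1/2$ if $\lambda\ge t$;
- $\Psi\le2n^{-40}$ if $\lambda\le t-w$;
- $1-\Psi\le n^{-40}$ if $\lambda\ge t+w$.

Apply (B.2) to $\Psi$ and to $1-\Psi$, and shift $t$. ∎

**Proof of the theorem.** First apply Lemma B.1 to $M(S)=\pm S$, with $\mathcal K$ the whole space and $p_0=0$. By (F5), each $S^{(k)}$ has spectrum in
$$\big[(1-\eta)^2-C\epsilon_n\eta,\ (1+\eta)^2+C\epsilon_n\eta\big] \tag{B.3}$$
with probability at least $1-Cn^{-39}$. This interval lies in $[2a,5]$, where $a=(1-\sqrt\gamma)^2/4$.

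Now take $\mathcal K=\{2aI\preceq S\preceq5I\}$ and $p_0=Cn^{-39}$. By Lemma C.3, Lemma B.1 applies to $\mathcal H(T_H(S)-\Lambda)$ and to $\mathcal H(T_H(S)-T_H(S)^T)$. Combine it with the deviation bound of Theorem III.1, noting that $\sqrt{L/n}\le\epsilon_n\eta$.

With probability at least $1-n^{-10}$, we obtain $S\in\mathcal K$, and both $\|T-\Lambda\|$ and $\|T-T^T\|$ lie within $C\epsilon_n\eta$ of their Gaussian expectations. This proves (III.1) and its sharpness.

On this event put $K=T-I$. Since $\|\Lambda-I\|\le\eta^2$, we have $\|K\|=\|T-\Lambda\|+O(\eta^2)=O(\eta)$. Moreover,
$$\Delta=-K+T^{-1}K^2,\qquad S^{1/2}=I+\tfrac12(K+K^T)+O(\eta^2).$$
Therefore
$$\|\Delta\|=\|T-\Lambda\|+O(\eta^2),\qquad \|R-I\|=\tfrac12\|T-T^T\|+O(\eta^2).$$
This gives (III.2) and the limits for $A_\star$.

Finally, if $\epsilon_n+\eta\to0$, the semicircle law in (F5) gives $\lambda_{\max}(S^{(0)})\ge1+(2-o_P(1))\eta$. Lemma B.1 transfers this to $S$. Together with (B.3), it gives $\|S^{-1/2}-I\|=(1+o_P(1))\eta$. ∎

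### C. Proof of Theorem III.5

**Part (a).** Constants may depend on $\nu$. A net argument gives $\mathbb P(\|x_j\|^2>Cr)\le e^{-r}$. Let $\tilde x_j=x_j\mathbf 1\{\|x_j\|^2\le Cr\}$, and put
$$S_j=I+\frac1n\sum_{i\le j}\big(\tilde x_i\tilde x_i^T-\mathbb E\tilde x_i\tilde x_i^T\big),\qquad T_j=T_H(S_j).$$
Let $j_*$ be the first index with $\|S_j-I\|>1/4$, or $n$ if there is none. The martingale $S_j$ has increments and quadratic variation at most $Cr/n$. By (F4), no such index exists with probability at least $1-1/(4r)$.

Fix $j\le j_*$ and condition on the first $j-1$ columns. Write
$$T_j=T_{j-1}(I+K),\qquad P=HT_{j-1},\qquad y=T_{j-1}^{-1}\tilde x_j,\qquad F=\frac{yy^T-\mathbb Eyy^T}{n}.$$
By (II.1), $PK$ is symmetric and $K+K^T=F-KK^T$. With the operator $\mathcal L_P$ of Lemma C.2,
$$K=\mathcal L_P(F)-\mathcal L_P(KK^T). \tag{B.4}$$
The Frobenius bound of Lemma C.3 gives $\|K\|\le C\|S_j-S_{j-1}\|_F\le Cr/n$.

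In an eigenbasis of $P$, the map $\mathcal L_P$ multiplies entries by numbers $m_{ik}\in[0,1]$. For a unit vector $u$, Cauchy–Schwarz and the fourth moment bound on linear forms in $y$ give
$$\mathbb E\|\mathcal L_P(yy^T)u\|^2=\sum_i\mathbb E\Big[y_i^2\Big(\sum_km_{ik}u_ky_k\Big)^2\Big]\le Cr .$$
The same holds for the transpose. In the norm $\|\cdot\|_*$ of Lemma C.2, it follows that $\|\mathcal L_P(F)\|_*\le C\sqrt r/n$.

Since $(KK^T)^2\preceq\|K\|^2KK^T$, (B.4) and Lemma C.2 imply
$$\|K\|_*\le C\frac{\sqrt r}{n}+C\frac{\ell r}{n}\|K\|_* .$$
For $n\ge C_\nu r\log r$ the last term can be absorbed, so $\|K\|_*\le C\sqrt r/n$. Taking expectations in (B.4) then gives
$$\|\mathbb EK\|=\|\mathcal L_P(\mathbb EKK^T)\|\le C\ell r/n^2 .$$

Thus $T_{j_*}-I$ is the sum of a drift of norm at most $C\ell r/n$ and a martingale. The martingale has increments and both quadratic variations at most $Cr/n$. By (F4),
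$$\|T_{j_*}-I\|\le C\sqrt{r\log r/n}$$
with probability at least $1-1/(4r)$.

No column is truncated, except with probability $ne^{-r}\le1/(2r)$. In that case $\|S-S_n\|=\|I-\mathbb E\tilde x_1\tilde x_1^T\|\le Ce^{-r/2}$. Lemma C.3 transfers the bound from $T_n$ to $T$, and $\Delta=T^{-1}(I-T)$ finishes the proof.

**Part (b).** By (F5), $\|S-I\|\to0$ in probability. Hence $\|\Delta\|=\|T-I\|+o_P(1)$.

Let $m=\lfloor r^{1/4}\rfloor$ and $r_1=r/2-2m$. Let $\bar X_1$ consist of $r_1$ rows of the first half. Let $\bar X_2$ consist of the other $2m$ rows of that half and $2m$ rows of the second half. With probability tending to one, $\bar X_1$ has rank $r_1$. If $\mathsf P$ projects onto its row space, the corresponding Schur complement is
$$\Xi=\bar X_2(I_n-\mathsf P)\bar X_2^T .$$

Condition on the coins and on $\bar X_1$. The entries of $\bar X_2$ are then independent and centered, with variance $2/n$ in the selected half and zero in the other. Let $n_1,n_2$ count the columns selecting each half. We have $\operatorname{tr}\mathsf P=r_1$, and $\mathsf P_{jj}=0$ when column $j$ selects the second half. The conditional mean of $\Xi$ is therefore
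$$\operatorname{diag}\Big(\frac{2(n_1-r_1)}nI_{2m},\ \frac{2n_2}nI_{2m}\Big).$$
Each entry has conditional variance at most $C_\theta\|I_n-\mathsf P\|_F^2/n^2\le C_\theta/n$. Also $n_1,n_2=n/2+O_P(\sqrt n)$. With $\alpha=2r_1/n$, we obtain
$$\|\Xi-\Xi_0\|=O_P(m/\sqrt n)=O_P(r^{-1/4}),\qquad \Xi_0=\operatorname{diag}\big((1-\alpha)I_{2m},I_{2m}\big).$$

Take $Z$ from Lemma C.4 with $\tau=\alpha/(2\pi)$. The spectrum of $e^{-\pi\tau}ZZ^T$ lies in $[1-\alpha,1]$. Lemma C.5 gives a deterministic matrix $V_2$ with orthonormal columns and
$$V_2^T\Xi_0V_2=e^{-\pi\tau}ZZ^T.$$
Form an orthogonal matrix $V$ whose first $r_1$ columns select the rows of $\bar X_1$. Let its next $2m$ columns be those of $V_2$, placed on the rows of $\bar X_2$.

The second diagonal block of $\operatorname{Chol}(V^TSV)$ is $\operatorname{Chol}(V_2^T\Xi V_2)$. By Lemma C.3, it equals
$$e^{-\pi\tau/2}Z+O_P(\ell r^{-1/4})=Z+o_P(1).$$
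Lemma C.4 now gives
$$\|\operatorname{Chol}(V^TSV)-I\|\ge\omega\Big(\frac\tau4\log m\Big)-o_P(1),\qquad \frac\tau4\log m=(1-o(1))\frac{r\log r}{32\pi n}.$$
By (II.3), a sufficiently small deterministic $\varepsilon=\varepsilon(r,n)$ gives the same lower bound for $\|T_{H_\varepsilon}(S)-I\|$. Take $A=\bar AH_\varepsilon$, and note that $32\pi<101$. ∎

### D. Proof of Proposition III.6

Apply Lemma C.3 along the segment from $I$ to $S$, with $a=1/2$ and $b=3/2$. It gives $\|T-I\|\le\sqrt6\,\ell\|S-I\|$. Since $\|T^{-1}\|\le\sqrt2$, this proves (III.3).

The semicircle law gives mass greater than $1/10$ to each of $[-2,-1]$ and $[1,2]$. By (F5), with probability tending to one, $S$ has at least $r/10$ eigenvalues below $1-\eta$ and at least $r/10$ above $1+\eta$.

Take $Z$ from Lemma C.4 with $m=\lfloor r/20\rfloor$ and $\tau=\eta/(2\pi)$. The spectrum of $ZZ^T$ lies in $[1-\eta,1+\eta]$. By Lemma C.5, there is an orthogonal $V$ for which $ZZ^T$ is the leading block of $V^TSV$. Then $Z$ is the leading block of its Cholesky factor. Now use (II.3), Lemma C.4, the convergence $\|S-I\|\to0$, and $8\pi<26$. ∎

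## Appendix C. Auxiliary lemmas

The first lemma is the source of the constant $e$. Its counting step is a weighted form of Landau's score inequality for tournaments.

**Lemma C.1.** *Let $v\in[0,1]^{r\times r}$ satisfy $v_{ij}+v_{ji}=1$ for all $i,j$. There are $a,b\in[1,e]^r$ such that, for all $i,j$,*
$$\frac1{a_i}+\frac1{er}\sum_kv_{ik}b_k=1,\qquad \frac1{b_j}+\frac1{er}\sum_kv_{kj}a_k=1 .$$

**Proof.** Regard vectors and $v$ as step functions on $[0,1]$ and $[0,1]^2$, and write $(vf)(x)=\int v(x,y)f(y)\,dy$. For nonnegative $f$ and nonincreasing $g$, write $f\prec_wg$ if $\int_Uf\le\int_0^{|U|}g$ for every measurable $U$. We use two standard facts about this weak majorization:

1. If $f_1\prec_wg_1$ and $f_2\prec_wg_2$, then $\int f_1f_2\le\int g_1g_2$.
2. If $f\prec_wg$, then $\|f\|_\infty\le\|g\|_\infty$, and $\phi(f)\prec_w\phi(g)$ for nonnegative increasing convex $\phi$.

Let $U,V$ have measures $u,s$. The mean of $v$ on $(U\cap V)^2$ is $1/2$, so
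$$\iint_{U\times V}v\le us-\tfrac12(u+s-1)_+^2=\int_0^s\min\{u,1-t\}\,dt .$$
Thus $\int_Uv(x,\cdot)\,dx\prec_w\min\{u,1-t\}$. If $f\prec_we^{1-t}$, the first fact gives
$$\int_Uvf\le\int_0^1e^{1-t}\min\{u,1-t\}\,dt=\int_0^u(e-e^t)\,dt .$$
That is, $vf\prec_we-e^t$.

The function $\phi(y)=(1-y/e)^{-1}$ is increasing and convex on $[0,e-1]$, and $\phi(e-e^t)=e^{1-t}$. Hence $\phi(vf)\prec_we^{1-t}$. The same holds with $v^T$ in place of $v$.

Iterate $(a,b)\mapsto(\phi(vb),\phi(v^Ta))$ from $(0,0)$. The iterates are step functions, increase monotonically, and are bounded by $e$. Their limit solves the equations. ∎

For $P\succ0$ and symmetric $F$, let $\mathcal L_P(F)$ be the unique $K$ such that $K+K^T=F$ and $PK$ is symmetric. If $P$ has eigenvalues $p_i$, then in its eigenbasis
$$\mathcal L_P(F)_{ij}=\frac{p_j}{p_i+p_j}F_{ij}.$$
For a random matrix, define the norm $\|K\|_*=\max\{\|\mathbb EKK^T\|,\|\mathbb EK^TK\|\}^{1/2}$.

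**Lemma C.2.** *For fixed $P$,*
$$\|\mathcal L_P(F)\|_F\le\|F\|_F,\qquad \|\mathcal L_P(F)\|\le\ell\|F\|,\qquad \|\mathcal L_P(F)\|_*\le\ell\|F\|_*.$$

**Proof.** The first bound is immediate. For the others, we combine the exponential race of the Plackett–Luce model with the classical dyadic decomposition of a triangle.

Take independent exponential variables with rates $p_i$, and let $\pi(i)\in\{0,\dots,r-1\}$ be their ranks. For $i\ne j$,
$$\mathbb P(\pi(j)<\pi(i))=\frac{p_j}{p_i+p_j}.$$
Write the ranks with $\ell-1$ binary digits. Then $\mathbf 1\{\pi(j)<\pi(i)\}$ is a sum over $d$ of products of three indicators: the first $d-1$ digits agree, digit $d$ of $\pi(i)$ is one, and digit $d$ of $\pi(j)$ is zero.

The first indicator is an expected product of two signs, if an independent random sign is attached to each prefix. The diagonal term $\frac12\mathbf 1\{i=j\}$ has a similar form. Thus
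$$\mathcal L_P(F)=\sum_{d=1}^{\ell}\mathbb E'[D_dFD_d'],$$
where $\mathbb E'$ averages over diagonal contractions $D_d,D_d'$ that are independent of $F$. Both bounds follow from the triangle inequality. ∎

**Lemma C.3.** *For $aI\preceq S\preceq bI$ with $a>0$, uniformly in $H$,*
$$\|DT_H(S)[F]\|_F\le\frac{\sqrt b}a\|F\|_F,\qquad \|DT_H(S)[F]\|\le\frac{\sqrt b}a\,\ell\|F\|,$$
*and $\|D^kT_H(S)\|\le C_{a,b}\,\ell^{2k-1}$ for $k\le3$. On the same set, $\operatorname{Chol}$ is $(\sqrt b\,\ell/a)$-Lipschitz in operator norm.*

**Proof.** Differentiate (II.1) along $S+sF$. The matrix $HT^{(k)}$ is symmetric, and
$$T^{(k)}T^T+TT^{(k)T}=F_k,\qquad F_k=S^{(k)}-\sum_{0<j<k}\binom kjT^{(j)}T^{(k-j)T},$$
where superscripts denote derivatives in $s$. Therefore
$$T^{(k)}=T\,\mathcal L_{HT}(T^{-1}F_kT^{-T}).$$
Lemma C.2, induction and polarization give the derivative bounds. The last claim follows by integrating along segments and using (II.3). ∎

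The next lemma uses the imaginary power $(1-z)^{i\tau}$, a classical example of instability in spectral factorization.

**Lemma C.4.** *For $m\ge2$ and $0<\tau\le1$, there is a real lower triangular $2m\times2m$ matrix $Z$ with unit diagonal such that*
$$e^{-\pi\tau}I\preceq ZZ^T\preceq e^{\pi\tau}I,\qquad \|Z-I\|\ge\omega\Big(\frac\tau4\log m\Big)-12e^{-\sqrt m}.$$

**Proof.** On the unit disk, both $\varphi(z)=(1-z)^{i\tau}$ and $1/\varphi$ are analytic and bounded by $e^{\pi\tau/2}$, and $\varphi(0)=1$. Compress multiplication by $\varphi$ on the Hardy space to polynomials of degree below $m$. The resulting matrix $Z_0$ is lower triangular with unit diagonal. Its inverse is the compression of multiplication by $1/\varphi$. This gives the singular value bounds.

For $0\le w<1$, the unit vector $k_w=\sqrt{1-w^2}\,(1,w,w^2,\dots)$ satisfies $\langle\varphi k_w,k_w\rangle=\varphi(w)$. Its tail after the first $m$ coordinates has norm $w^m$. Hence
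$$\|Z_0-I\|\ge|\varphi(w)-1|-2\|\varphi-1\|_\infty w^m\ge2\Big|\sin\Big(\frac\tau2\log(1-w)\Big)\Big|-12w^m .$$
Optimize over $0\le w\le1-m^{-1/2}$, where $w^m\le e^{-\sqrt m}$. Finally, replace each entry $x+iy$ by the block $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. ∎

**Lemma C.5.** *Suppose that a symmetric matrix $\Xi$ has at least $d$ eigenvalues at most $a$ and at least $d$ eigenvalues at least $b$, where $a<b$. Every symmetric $d\times d$ matrix with spectrum in $[a,b]$ equals $V^T\Xi V$ for some $V$ with orthonormal columns.*

**Proof.** Form $d$ disjoint pairs of orthonormal eigenvectors, with one from each group in every pair. In the plane of each pair, choose a unit vector whose Rayleigh quotient is one of the required eigenvalues. These vectors give a diagonal compression, which can be rotated to the required matrix. ∎

We also used the following known results.

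**(F1)** Let $\xi$ have a log-concave density with respect to a standard Gaussian vector $\Gamma$. Then $\mathbb E\phi(\xi-\mathbb E\xi)\le\mathbb E\phi(\Gamma)$ for convex $\phi$ [13]. Moreover, $\xi$ is distributed as a $1$-Lipschitz image of $\Gamma$ [14]. Hence $\mathbb P(|\phi(\xi)-\mathbb E\phi(\xi)|>t)\le2e^{-t^2/2}$ for $1$-Lipschitz $\phi$.

**(F2)** Let $M$ be a centered symmetric $d\times d$ Gaussian matrix, and let $\operatorname{Cov}M$ be the covariance matrix of its entries. For every $Q\succ0$,
$$\mathbb E\|M\|\le\lambda_{\max}\big(Q^{-1}+\mathbb E[MQM]\big)+C\|\operatorname{Cov}M\|^{1/4}\|\mathbb EM^2\|^{1/4}\log^{3/4}d .$$
This combines [15, Corollary 2.2] with Lehner's formula [15, Lemma 2.4].

**(F3)** The norm of an $r\times r$ lower triangular matrix with i.i.d. $N(0,1)$ entries, divided by $\sqrt r$, converges almost surely to $\sqrt e$ [11, Theorem 2].

**(F4)** Let an $r\times r$ matrix martingale $M_j$ start at zero. Suppose that its increments have norm at most $B$, and that its row and column predictable quadratic variations have norm at most $V$. Then [18]
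$$\mathbb P\Big(\max_j\|M_j\|\ge t\Big)\le2r\exp\Big(-\frac{t^2/2}{V+Bt/3}\Big).$$

**(F5)** For $\theta=1$, the singular values of $\bar X$ are within $\eta+t/\sqrt n$ of one with probability at least $1-2e^{-t^2/2}$. For i.i.d. isotropic columns with a bounded sub-Gaussian constant, $\|S-I\|=O_P(\eta)$ [19, Corollary 5.35 and Theorem 5.39]. Under Assumption II.1 with $\theta$ fixed, $r\to\infty$ and $r/n\to0$, the empirical spectral distribution of $(S-I)/\eta$ converges in probability to the semicircle law on $[-2,2]$ [20].
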